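# The Cost of Global-local Cluster Allocation with Correlated Errors: An Algorithm and Matching Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for clustering curves give one label to the whole curve or separate labels to its parts. Yao and Kundu proposed an intermediate model, with one label per wavelet resolution and rank-$K$ correlated errors. A Gibbs sweep over the labels takes nearly linear time in the number $L$ of observed points. We determine the cost of a sample rather than a sweep. The task is to draw the labels of one curve jointly, given parameters with at most $H$ atoms per resolution. For fixed rank and accuracy, we give a sampler that costs $HL+H^K$ up to logarithmic factors. For bounded inputs with $H\le L$, the cost falls to $HL+\min(H,\sqrt L)^K$. Under the randomized strong exponential time hypothesis (SETH), neither exponent can be improved in the worst case, even after polynomial preprocessing. On bounded inputs, SETH thus implies that a sample can be had at essentially the price of a sweep exactly when $K\le3$. We also treat curves drawn from the model, assuming that learning parity with noise is subexponentially hard. We construct models of rank at most $(\log_2L)^2$ with two clusters at the coarsest resolution. The Bayes rule separates these clusters with vanishing error, but no polynomial-time rule is asymptotically better than chance, even when given the true parameters.

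## 1 Introduction

Mixture priors on basis coefficients are a standard tool for clustering functional data. Global methods attach one label to each curve (Ray and Mallick, 2006). Local methods let the label change with the location or the coefficient (Dunson, 2009; Petrone et al., 2009; Suarez and Ghosal, 2016). Yao and Kundu (2024) placed an independent Dirichlet process on each wavelet resolution and added a low-rank error covariance. A curve observed at $L$ points then has only $\log_2L$ labels for its mean.

Their case for scalability is their Lemma 2.1, which bounds the cost of updating these labels by $O(HJK^2L)$. Here $J+1=\log_2L$, $H$ bounds the number of clusters, and $K$ is the rank. They point out that this count ignores mixing. We ask how far it can be strengthened into a bound on the cost of an independent draw.

At both ends of the global-local range the answer is immediate. With a single label, one evaluates $H$ Gaussian densities. With independent errors, the labels are independent given the parameters, and any partition of the coefficients is handled in time $O(HL)$. The difficulty appears only when several labels are combined with correlated errors. The latent factor then couples the resolutions, and there are up to $H^{J+1}$ joint allocations.

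Our objective is to identify the cost of this coupling. We give an algorithm whose exponent is the rank $K$, and show under SETH that the exponent is optimal for every fixed $K$. For bounded curves, the same analysis places the boundary of near-linear cost between ranks three and four. These lower bounds concern the worst curve. A second construction, based on learning parity with noise, gives hardness for typical curves from a correctly specified model of polylogarithmic rank. All results concern allocation given the parameters.

Section 2 defines the problem, states the results and compares them with earlier work. Section 3 gives the sampler, and Section 4 discusses limitations. Complete proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Basis Expansion and the Allocation Law

Let $L=2^{J+1}$ and $m=J+1$. We work in orthonormal Haar coordinates and scale the white noise to unit variance. Level $j$ has $2^j$ wavelet coordinates. The scaling coordinate, where all atoms vanish, is attached to level 0.

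A parameter set $\Theta$ consists of a loading matrix $\Lambda\in\mathbb R^{L\times K}$ and, for each level $j$, at most $H$ atoms $\beta_{jh}$ with positive weights $w_{jh}$ summing to one. Write $\Lambda_j$ for the rows of $\Lambda$ at level $j$. Given its covariance cluster, a curve $y=(y_0,\dots,y_J)$ follows

$$
y_j=\beta_{jh_j}+\Lambda_j\eta+\epsilon_j,\qquad h_j\sim w_{j\cdot},\quad \eta\sim N(0,I_K),\quad \epsilon\sim N(0,I_L), \tag{1}
$$

with all random terms independent. For $\mathbf h=(h_0,\dots,h_J)$, put $\theta_{\mathbf h}=(\beta_{jh_j})_j$ and $w_{\mathbf h}=\prod_jw_{jh_j}$. The *allocation law* is

$$
\pi(\mathbf h\mid y)=\frac{w_{\mathbf h}e^{-Q_{\mathbf h}/2}}{Z(y)},\qquad
Q_{\mathbf h}=(y-\theta_{\mathbf h})^\top(I+\Lambda\Lambda^\top)^{-1}(y-\theta_{\mathbf h}). \tag{2}
$$

The normalizer $Z(y)$ is the likelihood of $y$, up to an explicit Gaussian constant. Step (c) of the sampler of Yao and Kundu updates one coordinate of (2) at a time, with equal weights on the atoms admitted by the slice variables.

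### 2.2 Computational Tasks and Hypotheses

An algorithm *allocates to accuracy $\varepsilon$* if its output law is within total variation distance $\varepsilon$ of (2). It *evaluates to accuracy $\varepsilon$* if it returns $\log Z(y)$ within $\varepsilon$, with probability at least $1-\varepsilon$. Inputs are rational numbers of $O(\log(HL))$ bits in random access memory, and running times are expected times. The notation $\tilde O$ hides constants and powers of $\log(HL/\varepsilon)$, both of which may depend on $K$.

An input is *bounded* if, on the original grid, all entries of $y$, of $\Lambda$ and of every $\theta_{\mathbf h}$ lie in $[-1,1]$.

We use two standard hypotheses, in separate theorems.

**SETH** (Impagliazzo and Paturi, 2001; randomized form). For every $\zeta>0$ there is a $q$ such that no bounded-error randomized algorithm decides $q$-SAT on $N$ variables in time $O(2^{(1-\zeta)N})$.

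**Subexponential LPN** (learning parity with noise; Blum et al., 1993). Let $s$ be uniform on $\{0,1\}^N$. Observe $N^3$ independent pairs $(c_i,b_i)$, where $c_i$ is uniform on $\{0,1\}^N$, $b_i=c_i^\top s+e_i \bmod 2$, and $e_i\sim\mathrm{Bernoulli}(1/8)$. Every randomized algorithm running in time $2^{N^{2/3}}$ finds $s$ with probability tending to zero.

For comparison, the classical attacks on LPN take time $2^{N^{1-o(1)}}$ (Blum et al., 2003; Lyubashevsky, 2005).

### 2.3 Theoretical Results

We first note that repeating the sweep does not solve the problem, even at rank one.

**Proposition 2.1.** *For all large $L$ there is a parameter set with $K=1$ and $H=2$ that has the following property. Draw $y$ from (1), and start the one-level-at-a-time Gibbs sampler for (2) at the true labels. With probability bounded away from zero over the data, its law stays at total variation distance more than $1/6$ from (2) during the first $e^{L/20}$ sweeps.*

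The next theorem gives an algorithm that does not depend on mixing.

**Theorem 2.2.** *Fix $K\ge1$, and let $\varepsilon\in(0,1/2)$. Algorithm 1 allocates and evaluates to accuracy $\varepsilon$ in time*

1. *$\tilde O\big(\varepsilon^{-2}\{HL+H^K\}\big)$ on all inputs;*
2. *$\tilde O\big(\varepsilon^{-2}\{HL+\min(H,\sqrt L)^K\}\big)$ on bounded inputs with $H\le L$.*

Many curves share the same parameters, so one might hope to spread the cost over them. Our lower bound allows for this.

**Theorem 2.3.** *Assume SETH, and fix $K\ge1$, $\zeta>0$ and $C\ge1$. Consider algorithms that preprocess $\Theta$ in time $O((HL)^C)$ and then receive $y$. No such algorithm allocates, or evaluates, to accuracy $1/3$*

1. *in time $O(H^{K-\zeta}L^C)$ per curve on all inputs;*
2. *for a fixed $\gamma\in(0,1]$, in time $O(L^{K\min(\gamma,1/2)-\zeta})$ per curve on all bounded inputs with $H\le L^\gamma$.*

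*Both statements hold even when the atoms within each level have equal weights.*

At fixed rank, the bound of Yao and Kundu for one sweep is $HL^{1+o(1)}$. The two theorems say exactly when this can be the cost of a sample.

**Corollary 2.4.** *Assume SETH, and fix $K\ge1$ and $\varepsilon\in(0,1/3]$. Allocation to accuracy $\varepsilon$ is possible in time $HL^{1+o(1)}$ on all bounded inputs with $H\le L$ if and only if $K\le3$.*

Indeed, $\min(H,\sqrt L)^3\le HL$, so Theorem 2.2 covers $K\le3$. For $K\ge4$ and $H\le\sqrt L$, the proposed time is at most $L^{3/2+o(1)}$, which Theorem 2.3 excludes.

Finally, hardness is not confined to adversarial curves.

**Theorem 2.5.** *There is a sequence of random parameter sets $\Theta$ with $L\to\infty$, $H\le L$, $K\le(\log_2L)^2$, and two equally likely atoms at level 0, such that the following hold for $y$ drawn from (1). Probabilities include the draw of $\Theta$.*

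1. *The Bayes rule based on $(\Theta,y)$ recovers $h_0$ with probability tending to one.*
2. *Under subexponential LPN, every algorithm that receives $(\Theta,y)$ and runs in time polynomial in $L$ recovers $h_0$ with probability at most $1/2+o(1)$. This remains true if it also receives polynomially many independent curves from (1), together with their labels.*

Here $y$ is supplied to $O(\log L)$ binary digits. The second part applies to any polynomial-time procedure, including MCMC over all the parameters followed by any summary. The affected level is the one that Yao and Kundu weight most heavily when they form global clusters.

### 2.4 Comparison to Related Methods

The law (2) is a Potts-type model with a positive semidefinite interaction of rank at most $K$ and arbitrary external fields. The closest rigorous algorithm we know is that of Koehler et al. (2022). For $n$ binary spins and a positive semidefinite interaction matrix $\mathbf J$ with $d$ large eigenvalues, they sample in time $(n\|\mathbf J\|)^{O(d+1)}$. They also allow a high-temperature remainder, which we do not. Like them, we use the Gaussian transform of Hubbard (1959) and a grid. Theorem 2.2(1) handles $H$ states, depends only polylogarithmically on the signal strength, and has an exact exponent that Theorem 2.3 matches.

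Three other ideas enter the algorithm. Multiscale search for products of Gaussian mixtures appears in Ihler et al. (2003). Lemma A2.1 is a version of Weibel's (2012) bound on the vertices of a Minkowski sum, proved here without a general-position assumption. The estimation of sums by minima of exponential variables is due to Cohen (1997).

NP-hardness of joint label recovery in Gaussian channels goes back to Verdú (1989). It does not give an exponent at fixed rank with logarithmically many labels. For nearby geometric problems, Munteanu et al. (2026) obtain exponent $d$ in dimension $d$ from the affine degeneracy conjecture, and about $d/2$ from $k$-SUM; see also arXiv:2612.35694 on collinear points. Chinese remainder encodings were used for SETH lower bounds by Chen (2018), a line of work continued by Saha et al. (2026). Reserving variables for queries, so as to defeat preprocessing, follows Abboud and Vassilevska Williams (2014). We claim no priority for these devices.

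Cryptographic hardness of Gaussian mixtures is known when the parameters are hidden (Bruna et al., 2021). In Theorem 2.5 they are public. Franzolini and Gaffi (2026) study the per-iteration cost of Dirichlet process slice samplers, which is complementary to our question. To our knowledge, the complexity of (2) has not been determined before.

## 3 Posterior Computation

Let $G=I_K+\Lambda^\top\Lambda$, and define

$$
a_{jh}=\log w_{jh}-\tfrac12\|y_j-\beta_{jh}\|^2,\qquad v_{jh}=G^{-1/2}\Lambda_j^\top(y_j-\beta_{jh}).
$$

Put $v_{\mathbf h}=\sum_jv_{jh_j}$. The Woodbury identity gives

$$
\omega(\mathbf h):=w_{\mathbf h}e^{-Q_{\mathbf h}/2}=\exp\Big(\sum_ja_{jh_j}+\tfrac12\|v_{\mathbf h}\|^2\Big),\qquad \|v_{\mathbf h}\|\le\|y-\theta_{\mathbf h}\|. \tag{3}
$$

For $z\in\mathbb R^K$, set $\ell_{jh}(z)=a_{jh}+v_{jh}^\top z$, $F_j(z)=\sum_he^{\ell_{jh}(z)}$, and

$$
u(z)=\sum_j\max_h\ell_{jh}(z)-\tfrac12\|z\|^2=\max_{\mathbf h}\big\{\log\omega(\mathbf h)-\tfrac12\|z-v_{\mathbf h}\|^2\big\}. \tag{4}
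$$

Thus $u^*:=\max_zu(z)=\max_{\mathbf h}\log\omega(\mathbf h)$.

The algorithm uses $u$ to find the lattice points that matter, draws one of them, and then draws the labels independently. Let $\varepsilon_0=\varepsilon/20$ and $T=2\log(2^KH^m/\varepsilon_0)$. Let $\Delta$ be the largest integer power of two with $\Delta^{-2}\ge\log(K/\varepsilon_0)$.

**Algorithm 1 (joint allocation of one curve).**

**(a)** Compute all $a_{jh}$ and $v_{jh}$. Let $s$ be the smallest power of two exceeding $\sum_j\max_h\|v_{jh}\|+\sqrt{2T}$. Divide $[-s,s]^K$ into $2^K$ closed cubes of side $s$.

**(b)** Evaluate $u$ at the vertices of the current cubes, and let $U$ be the largest value. Keep each cube that has a vertex with $u\ge U-T-Ks^2/8$. If $s>\Delta$, split the kept cubes, halve $s$, and repeat. Otherwise let $\mathcal G$ be the set of their vertices.

For bounded inputs with $K\ge2$ and $\sqrt L<H\le L$, skip this search. Take instead $\mathcal G=\Delta\mathbb Z^K\cap[-R,R]^K$, with $R=3\sqrt L+\sqrt{2T}$.

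**(c)** Let $r=\lceil3m^2\varepsilon_0^{-2}\log(2m|\mathcal G|/\varepsilon_0)\rceil$, and draw independent standard exponentials $E_{jth}$ for $t\le r$. For $g\in\mathcal G$, compute

$$
\hat F_j(g)^{-1}=\frac1r\sum_{t=1}^r\exp\Big[-\max_h\{\ell_{jh}(g)-\log E_{jth}\}\Big],\qquad
\hat p(g)=\Big(\frac{\Delta^2}{2\pi}\Big)^{K/2}e^{-\|g\|^2/2}\prod_j\hat F_j(g).
$$

**(d)** Draw $g\in\mathcal G$ with probability proportional to $\hat p(g)$. Draw the $h_j$ independently, with probabilities $e^{\ell_{jh}(g)}/F_j(g)$. Return $\mathbf h$ and $\log\hat Z$, where $\hat Z=\sum_{g\in\mathcal G}\hat p(g)$.

## 4 Discussion

Reducing the number of labels from $L$ to $\log_2L$ does not by itself make allocation cheap. Under SETH, the worst-case exponent is set by the rank of the errors, although the cost of a sweep depends only polynomially on that rank.

The results have several limits. The lower bounds are conditional and use specially constructed parameters, whose number of atoms grows. They do not show that parameters drawn from the prior, or fitted in a particular application, are hard. The upper bound concerns one conditional step and does not control mixing over atoms and loadings. Its logarithmic factors grow quickly with $K$, and we have not tested the algorithm numerically. Whether the exponent $K$ is also optimal at fixed rank for curves drawn from the model remains open.

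# Supplementary Material

## A1 Proof of Theorems

### A1.1 Proof of Proposition 2.1

Choose Haar vectors $\psi_0,\psi_1$ at levels 0 and 1, and let $a$ be the integer nearest to $\sqrt L/3$. Give these levels the equally likely atoms $\pm a\psi_0$ and $\pm a\psi_1$. Give every other level the single atom zero, and set $\Lambda=a(\psi_0+\psi_1)$.

The coordinates $y_\pm=y^\top(\psi_0\pm\psi_1)/\sqrt2$ have independent errors, with variances $1+2a^2$ and $1$. Their means are $(\pm\sqrt2a,0)$ when the two signs agree, and $(0,\pm\sqrt2a)$ otherwise. Consider the event that the true signs agree, $|y_+|\le a$ and $|y_-|\le a/4$. Its probability has a positive limit.

On this event, omit the term common to all four values of $Q$. The two agreeing allocations have $Q\le3+a^2/16$, and their values differ by at most $2\sqrt2$. The other two have $Q\ge(\sqrt2-1/4)^2a^2$. For large $L$, each agreeing allocation therefore has posterior mass at least $(1+e^{\sqrt2})^{-1}-o(1)>0.19$. An update of one level leaves an agreeing allocation with probability at most $e^{-a^2/2}=e^{-L/18+o(L)}$. So the chain stays at its starting point for $e^{L/20}$ sweeps with probability $1-o(1)$, and misses the other agreeing allocation. ∎

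### A1.2 Proof of Theorem 2.2

**The search.** Let $z$ lie in a cube of side $s$, and let $V$ be a random vertex with independent coordinates and mean $z$. Then $E\|V\|^2-\|z\|^2\le Ks^2/4$. Since $u+\|\cdot\|^2/2$ is convex,

$$
u(z)\le E\,u(V)+Ks^2/8. \tag{5}
$$

By (4), any $z$ with $u(z)\ge u^*-T$ is within $\sqrt{2T}$ of some $v_{\mathbf h}$, so it lies in the initial cube. By (5) and $U\le u^*$, no current cube containing such a point is discarded. Therefore

$$
\mathcal G\supset\{g\in\Delta\mathbb Z^K:u(g)\ge u^*-T\}. \tag{6}
$$

For bounded inputs, (3) gives $\|v_{\mathbf h}\|\le2\sqrt L$. Hence (6) also holds for the alternative choice of $\mathcal G$.

Applying (5) at a maximizer of $u$ gives $U\ge u^*-Ks^2/8$ at each stage. Every kept cube thus has a vertex with $u\ge u^*-T-Ks^2/4$. By Lemma A2.1, this vertex is within distance

$$
\rho_s=(2T+2+Ks^2/2)^{1/2}
$$

of one of at most $(mH)^K$ centers. Each such ball contains at most $(2\rho_s/s+1)^K=\tilde O(1)$ points of $s\mathbb Z^K$, because $s\ge\Delta$. The inputs have polynomial magnitude, so there are $\tilde O(1)$ stages. The search therefore evaluates $u$ at $\tilde O(H^K)$ points, and $|\mathcal G|=\tilde O(H^K)$.

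**Discretization.** Let $\varphi$ be the standard normal density on $\mathbb R^K$. For $g\in\Delta\mathbb Z^K$, define

$$
\nu(\mathbf h,g)=\omega(\mathbf h)\Delta^K\varphi(g-v_{\mathbf h}),\qquad p(g)=\sum_{\mathbf h}\nu(\mathbf h,g).
$$

By (3), $p$ is given by the formula for $\hat p$ with $F_j$ in place of $\hat F_j$. Moreover, $\nu(\cdot,g)/p(g)$ is the product law used in step (d).

Poisson summation gives, for real $v$,

$$
\frac{\Delta}{\sqrt{2\pi}}\sum_{n\in\mathbb Z}e^{-(n\Delta-v)^2/2}=1+2\sum_{k\ge1}e^{-2\pi^2k^2/\Delta^2}\cos(2\pi kv/\Delta).
$$

By the choice of $\Delta$, this differs from one by at most $\varepsilon_0/(2K)$. Multiplying over the coordinates,

$$
e^{-\varepsilon_0}\omega(\mathbf h)\le\sum_g\nu(\mathbf h,g)\le e^{\varepsilon_0}\omega(\mathbf h). \tag{7}
$$

**Truncation.** Let $g\notin\mathcal G$ and $d=\|g-v_{\mathbf h}\|$. By (4) and (6), $\omega(\mathbf h)e^{-d^2/2}\le e^{u^*-T}$. It is also at most $e^{u^*-d^2/2}$. Taking the geometric mean bounds it by $e^{u^*-T/2}e^{-d^2/4}$. Now

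$$
\Delta\sum_ne^{-(n\Delta-v)^2/4}\le\Delta+2\sqrt\pi\le2\sqrt{2\pi},
$$

and $e^{u^*}\le Z$. Hence $\sum_{g\notin\mathcal G}p(g)\le2^KH^me^{-T/2}Z=\varepsilon_0Z$. With (7), this gives

$$
e^{-3\varepsilon_0}Z\le\sum_{g\in\mathcal G}p(g)\le e^{\varepsilon_0}Z. \tag{8}
$$

**Accuracy.** Apply Lemma A2.2 with $\tau=\varepsilon_0/m$, and take a union bound over $j$ and $g$. With probability at least $1-\varepsilon_0$, we have $|\log\hat p(g)-\log p(g)|\le\varepsilon_0$ throughout $\mathcal G$.

On this event, (8) gives $|\log\hat Z-\log Z|\le4\varepsilon_0$. By (7) and (8), each $\mathbf h$ is returned with probability at most $e^{6\varepsilon_0}\pi(\mathbf h\mid y)$. The overall total variation error is therefore at most $7\varepsilon_0$.

**Running time.** Steps (a) and (d) cost $\tilde O(HL+|\mathcal G|)$. The remaining work is the evaluation of $m(r+1)=\tilde O(\varepsilon^{-2})$ functions, each a maximum of at most $H$ affine functions on $\mathbb R^K$. We use the following published bounds. Such a maximum can be evaluated at any point in time $O(\log H)$, after preprocessing in expected time

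- $O(H\log H)$ if $K\le2$, by halfspace intersection and planar point location (Preparata and Muller, 1979; Kirkpatrick, 1983);
- $O(H^K)$ if $K\ge3$, by vertical ray shooting in a convex polyhedron (Matoušek and Schwarzkopf, 1993, whose bound is stronger).

This proves part 1. It also proves part 2 when $K=1$ or $H\le\sqrt L$.

In the remaining case, $\mathcal G$ is a full grid of $\tilde O(L^{K/2})$ points. Fixing the last $K-2$ coordinates divides it into $\tilde O(L^{K/2-1})$ planes. Build the two-dimensional structure on each plane. The cost per function is $\tilde O(HL^{K/2-1}+L^{K/2})$, which is $\tilde O(L^{K/2})$ because $H\le L$.

Finally, exact real arithmetic is not needed. Since the inputs have polynomial magnitude, rounding $a_{jh}$, $v_{jh}$, $\log E_{jth}$ and the final probabilities to $O(\log(HL/\varepsilon))$ digits adds error at most $\varepsilon_0$. The maxima are then computed exactly on rationals of logarithmic length. ∎

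### A1.3 Proof of Theorem 2.3

Put $\gamma_0=1/2$ in part 1 and $\gamma_0=\min(\gamma,1/2)$ in part 2. We may assume $\zeta<\gamma_0$. Fix

$$
K'=\lceil4C/\gamma_0\rceil,\qquad A=K+K',\qquad\delta=\zeta/(8K).
$$

These constants do not depend on the clause width $q$.

We use the sparsification lemma (Impagliazzo et al., 2001). For every $q$ and $\xi>0$ there is a constant $c$ with the following property. Any $q$-CNF formula on $N$ variables can be written, in time $2^{\xi N}N^{O(1)}$, as a disjunction of at most $2^{\xi N}$ such formulas with at most $cN$ clauses each. Take $\xi=\zeta/(8A)$, and consider one of the sparse formulas.

**Encoding assignments.** Let $b=\lceil2\log_2N\rceil$ and $t=\lceil N/(Ab)\rceil$. After adding dummy variables, divide the variables into $A$ groups, each made of $t$ packets of $b$ variables. Give each packet its own prime in $(2^b,2^{b+1})$. For large $N$ there are enough primes, by the prime number theorem. Put

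$$
D=2^{(b+1)t}=2^{N/A+o(N)}.
$$

A vector $x\in\mathbb Z^A$ encodes an assignment as follows. The packet with prime $p$ in group $k$ receives the last $b$ binary digits of $x_k\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $x\in\{0,\dots,D-1\}^A$.

**One level for each batch of clauses.** Divide the clauses into $O(\log N)$ batches of at most $\delta t/q$ clauses. Index the batches by $j=K,\dots,m_0-1$, where $m_0=O(\log N)$.

Let $M_{jk}$ be the product of the primes of those packets in group $k$ that batch $j$ touches. Then $M_j=\prod_kM_{jk}\le D^\delta$. Define $c_j\in\mathbb Z^A$ by $c_{jk}=M_j/M_{jk}$. We have

$$
c_j^\top x\equiv c_{jk}x_k\pmod{M_{jk}},\qquad\gcd(c_{jk},M_{jk})=1.
$$

So the single integer $c_j^\top x$ determines every variable in batch $j$. Let $S_j$ be the set of integers in $[0,AD^{1+\delta}]$ whose decoded values satisfy the batch. If $S_j$ is empty, the formula is unsatisfiable and we stop.

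For $j<K$, let $c_j$ be the $(j+1)$th coordinate vector and $S_j=\{0,\dots,D-1\}$. All the sets have size at most $H=\lfloor AD^{1+\delta}\rfloor+1$.

**The mixture.** Split $x=(x',x'')$ and $c_j=(c_j',c_j'')$ into their first $K$ and last $K'$ coordinates. Choose one Haar vector $\psi_j$ at each level $j<m_0$, and put $\kappa=\lceil D^{2\delta}\rceil$. Level $j$ has the equally weighted atoms $\kappa s\psi_j$ for $s\in S_j$. Any further level has the single atom zero. Define

$$
\Lambda=\kappa D\sum_{j<m_0}\psi_jc_j'^\top,\qquad y(x'')=\kappa\sum_{j<m_0}(c_j''^\top x'')\psi_j .
$$

The parameter set does not depend on $x''$. There is one curve for each $x''\in\{0,\dots,D-1\}^{K'}$.

Recall that $r^\top(I+\Lambda\Lambda^\top)^{-1}r=\min_\eta\{\|r-\Lambda\eta\|^2+\|\eta\|^2\}$. Substituting $\eta=-x'/D$, the labels $\mathbf s\in\prod_jS_j$ satisfy

$$
Q_{\mathbf s}=\min_{x'\in\mathbb R^K}\Big\{\kappa^2\sum_{j<m_0}(c_j^\top x-s_j)^2+\|x'\|^2/D^2\Big\}. \tag{9}
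$$

**The gap.** Put $x^0=(s_0,\dots,s_{K-1},x'')$. Call $\mathbf s$ *consistent* if $s_j=c_j^\top x^0$ for all $j$. A consistent $\mathbf s$ exists exactly when $x''$ extends to a satisfying assignment. By (9), it has $Q_{\mathbf s}\le K$.

If $\mathbf s$ is inconsistent, then $|c_j^\top x^0-s_j|\ge1$ for some $j\ge K$. For any real $x'$, put $x=(x',x'')$. The triangle and Cauchy–Schwarz inequalities give

$$
1\le(1+\|c_j'\|^2)\big\{(c_j^\top x-s_j)^2+\|x-x^0\|^2\big\}.
$$

The expression in braces is at most the sum of squares in (9), since the first $K$ terms of that sum equal $\|x-x^0\|^2$. Therefore

$$
Q_{\mathbf s}\ge\frac{\kappa^2}{1+KD^{2\delta}}\ge\frac{D^{2\delta}}{K+1}.
$$

The inconsistent labels together contribute at most $\exp\{-D^{2\delta}/(2K+2)\}$ to $Z$. A consistent label contributes at least $H^{-m_0}e^{-K/2}=e^{-O(N\log N)}$, whereas $D^{2\delta}$ is exponential in $N$.

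It follows that $\log Z$ reveals whether $x''$ extends. When it does, a draw from (2) is consistent with probability $1-o(1)$. Either task thus decides extendability with error at most $1/3+o(1)$.

Truncate runs that greatly exceed their expected time, and take the majority over $O(N)$ independent copies, each with its own preprocessing. The error becomes small enough for a union bound over all $x''$ and all sparse formulas.

**Choice of $L$.** In part 1, take $L=2^{m_0}=N^{O(1)}$.

In part 2, let $L$ be the smallest power of two that is at least $D^{(1+4\delta)/\gamma_0}$. For large $N$ we then have $H\le L^\gamma$ and $\sqrt L\ge D^{1+4\delta}$. Each curve and each column of $\Lambda$ has at most $m_0$ nonzero coefficients, each of size $O(D^{1+3\delta})$. The entries of $\psi_j$ are at most $2^{j/2}L^{-1/2}\le N^{O(1)}L^{-1/2}$ in absolute value. All entries on the original grid are therefore at most $N^{O(1)}D^{-\delta}\le1$, so the input is bounded.

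In both parts, all numbers have $O(\log(HL))$ bits.

**Total time.** In both parts, constructing and preprocessing $\Theta$ takes time at most $D^{K'+o(1)}$. Each curve takes time at most

$$
D^{(1+4\delta)(K-\zeta)+o(1)}\le D^{K-\zeta/2+o(1)}.
$$

Passing to the next curve changes only $m_0$ input entries. Any changes that a query makes to the preprocessed memory can be undone within its own running time.

There are $D^{K'}$ curves. One sparse formula is thus decided in time

$$
D^{A-\zeta/2+o(1)}=2^{(1-\zeta/(2A))N+o(N)}.
$$

Including sparsification, we decide $q$-SAT in time $O(2^{(1-\zeta/(4A))N})$ for every $q$. This contradicts SETH. ∎

### A1.4 Proof of Theorem 2.5

**Construction.** Let $K=N$, and draw $c_1,\dots,c_{3N}$ uniformly from $\{0,1\}^N$. These vectors determine $\Theta$. The labels consist of the following independent variables:

- $s_k$, uniform on $\{0,1\}$, for $k\le N$;
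- $e_i\sim\mathrm{Bernoulli}(1/8)$, for $i\le3N$;
- $n_i$, uniform on $\{0,\dots,N^3-1\}$, for $i\le3N$.

With $x=N\eta$, we prescribe $4N$ wavelet coordinates:

$$
Y_k=N(s_k+x_k)+\epsilon_k,\qquad Y_i'=N(2n_i+e_i+c_i^\top x)+\epsilon_i'. \tag{10}
$$

All other coordinates are white noise.

Place $Y_1$ at level 0, so that $h_0=s_1$. Divide the other prescribed coordinates into $O(\sqrt{N\log N})$ groups of size at most $d=\lceil\sqrt{N/\log N}\rceil$. Place each group at its own level $j\ge1$ with $2^j\ge d$. The label of that level is the list of its variables $s_k$ and $(n_i,e_i)$.

Labels at different levels are independent, and each takes at most $(2N^3)^d=2^{O(\sqrt{N\log N})}$ values. Take $J=\lceil C_0\sqrt{N\log N}\rceil$ with a sufficiently large constant $C_0$. We obtain a model of the form (1) with $H\le L$ and $K\le(\log_2L)^2$. Its parameters have $O(\log L)$ bits.

**Statistical recovery.** Put $W_i=2n_i+e_i-c_i^\top s$. By (10), $(Y_i'-c_i^\top Y)/N$ equals $W_i$ plus a centered Gaussian error of variance at most $(N+1)/N^2$. Rounding recovers all the $W_i$ with probability $1-o(1)$. It therefore recovers

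$$
b_i=W_i\bmod2=(c_i^\top s+e_i)\bmod2 .
$$

With probability $1-o(1)$, the true $s$ violates at most $3N/7$ of the equations $b_i=c_i^\top s \bmod 2$. Any other vector violates each equation independently with probability $1/2$. Let $\mathsf h_2$ denote binary entropy. The probability that some other vector violates at most $3N/7$ equations is at most

$$
2^N\,2^{-3N\{1-\mathsf h_2(1/7)\}}\to0,
$$

because $\mathsf h_2(1/7)<0.6$. Exhaustive search thus recovers $s$, and hence $h_0$. The Bayes rule does at least as well, which proves part 1.

**Simulating a curve.** Set $X=s+x$. Then (10) reads

$$
Y=NX+\epsilon,\qquad Y_i'=N(c_i^\top X+W_i)+\epsilon_i'.
$$

Condition on $s$ and all $(c_i,e_i)$. The vector $X$ and the variables $W_i$ are then independent. The law $N(s,N^2I)$ of $X$ is within total variation distance $N^{-1/2}$ of $N(0,N^2I)$.

Also $W_i=2(n_i-d_i)+b_i$, where $d_i=(b_i-e_i+c_i^\top s)/2$ is an integer in $[0,N]$. Its law is therefore within $N^{-2}$ of that of $2n_i+b_i$.

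Given only the LPN pairs $(c_i,b_i)_{i\le3N}$, we can now construct $\Theta$ and simulate $y$. We draw $X$ from $N(0,N^2I)$, replace $W_i$ by $2n_i+b_i$ with fresh $n_i$, and add white noise. The resulting law of $(\Theta,s,y)$ is within $N^{-1/2}+3/N$ of the true one. Generating the Gaussian variables to finite precision adds $o(1)$. Further labelled curves can be generated directly from $\Theta$.

**The reduction.** Suppose part 2 fails. Then there is an $\alpha>0$ such that, for infinitely many $N$, we can predict $s_1$ from $3N$ LPN pairs with probability at least $1/2+\alpha$, in time $L^{O(1)}$.

We apply the usual self-reduction for LPN. Replacing $b_i$ by $b_i+c_i^\top r \bmod 2$, for a fresh uniform $r$, replaces the secret by the uniform vector $s+r \bmod 2$. Permuting the coordinates lets us target any bit. Trials using fresh pairs and fresh $r$ are independent given $s$, and each is correct with probability at least $1/2+\alpha$.

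A majority of $\lceil\log^2N\rceil$ trials for each bit recovers all of $s$ with probability $1-o(1)$ along this subsequence. For large $N$ this uses fewer than $N^3$ pairs, and takes time

$$
L^{O(1)}=2^{O(\sqrt{N\log N})}<2^{N^{2/3}}.
$$

This contradicts subexponential LPN. ∎

## A2 Additional Lemmas

**Lemma A2.1.** *There is a set $\mathcal V$ of at most $(mH)^K$ allocations such that, for every $z\in\mathbb R^K$,*

$$
u(z)\le1+\max_{\mathbf h\in\mathcal V}\big\{\log\omega(\mathbf h)-\tfrac12\|z-v_{\mathbf h}\|^2\big\}.
$$

*Proof.* Add independent uniform variables on $[0,1/m]$ to the intercepts $a_{jh}$. Let $C_{jh}$ be the closed polyhedron on which the perturbed $\ell_{jh}$ is maximal within level $j$. Define

$$
\mathcal V=\Big\{\mathbf h:\bigcap_jC_{jh_j}\ne\emptyset\Big\}.
$$

At any $z$, an allocation that maximizes the perturbed sum belongs to $\mathcal V$. Its unperturbed sum is within one of the maximum. This gives the inequality.

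To count $\mathcal V$, let $z_{\mathbf h}$ be the point of smallest norm in $\bigcap_jC_{jh_j}$. By the optimality conditions, $z_{\mathbf h}$ is a nonnegative combination of inward normals of active constraints. By Carathéodory's theorem, at most $K$ of them are needed. Hence $z_{\mathbf h}$ is also the point of smallest norm in $\bigcap_{j\in S}C_{jh_j}$, for some set $S$ of $k=\min(K,m)$ levels.

For fixed $S$ and fixed labels on $S$, this point depends only on the perturbations at levels in $S$. By independence, every other level almost surely has a unique maximizer there. There are finitely many such choices, so almost surely $S$ and the labels on $S$ determine $\mathbf h$. Thus $|\mathcal V|\le\binom mkH^k\le(mH)^K$. ∎

**Lemma A2.2.** *For fixed $j$, $g$ and $\tau\in(0,1]$,*

$$
\Pr\{|\log\hat F_j(g)-\log F_j(g)|>\tau\}\le2e^{-r\tau^2/3}.
$$

*Proof.* The variable $\min_hE_{jth}e^{-\ell_{jh}(g)}$ is exponential with rate $F_j(g)$. So $F_j(g)/\hat F_j(g)$ is an average of $r$ independent standard exponentials. Chernoff's bound controls its two tails by $\exp\{-r(e^\tau-1-\tau)\}$ and $\exp\{-r(e^{-\tau}-1+\tau)\}$. Both expressions in parentheses are at least $\tau^2/3$. ∎
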